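# α-min Revisited: The Worst-Case Size of Compact Policies for Finite-Horizon POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP policy is easiest to inspect when it is a small graph with one node per α-vector. The solver α-min of Dujardin, Dietterich and Chadès builds such a graph with at most $N$ α-vectors per time-step, but its gap is known only after the run. This paper studies the worst-case gap over POMDPs with $d+1$ states, horizon $T\ge4$, rewards in $[0,1]$, and arbitrary finite action and observation sets. Run at sufficient precision, α-min has gap $O(T^2N^{-2/d})$, and so does a variant using polynomially many arithmetic operations. Our main result is a lower bound showing that compression errors must accumulate over the horizon. It holds for randomized policy graphs, even in a stationary model with a known initial belief. For each fixed $d$, the best worst-case gap is $\Theta(\min\{T,\,T^2N^{-2/d}\})$, jointly in $T$ and $N$. When $\epsilon\le cT/\min\{d,\ln T\}^4$, the number of α-vectors per time-step needed for gap $\epsilon$ is $(\Theta(T^2/\epsilon))^{d/2}$, where $c$ and the hidden constants are absolute.

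## 1 Introduction

A manager who must carry out the solution of a Partially Observable Markov Decision Process (POMDP) needs a short description of what to do after each observation. A policy graph with few nodes per time-step provides one. Dujardin *et al.* [2015] designed α-min to compute such graphs for conservation problems. Their main theorem says that, for any budget of $N$ α-vectors per time-step, α-min terminates and returns a bound on its own gap. It does not say how large that bound can be, or whether another solver could make much better use of the budget.

We address both questions in the worst case. With $d+1$ states, classical convex geometry approximates a single value function of range $T$ by $N$ vectors with error $O(TN^{-2/d})$. A policy graph makes such an approximation at each of $T$ time-steps, and adding the errors gives $O(T^2N^{-2/d})$. The difficulty is to decide whether this addition is necessary. A solver could choose all layers of the graph jointly, or randomize, in the hope of paying the error only a few times.

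We prove that it is necessary. For a fixed number of states, α-min at sufficient precision is optimal in the worst case, up to a constant factor, for all $T\ge4$ and $N\ge2$. Once $N\ge(T\min\{d,\ln T\}^4)^{d/2}$, that factor is also independent of the number of states.

Section 2 fixes the model. Section 3 bounds the gap of α-min, gives a polynomial variant, and reviews earlier work. Section 4 gives a lower bound for tracking a random product with limited memory. Section 5 turns it into a family of hard POMDPs and states the main results, Theorems 8 and 9. Section 6 discusses their scope.

The main notation is listed in Table 1. Complete proofs are in the supplementary material at the end of the paper.

## 2 POMDP Overview

A finite-horizon POMDP consists of:

- time-steps $t=0,\dots,T-1$;
- states $S=\{0,\dots,d\}$ with $d\ge1$, a finite action set $A$, and a finite observation set $O$;
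- transition probabilities $\tau_a(s,s')$ and observation probabilities $\Omega_a(s',z)$;
- reward vectors $r_a\in[0,1]^S$.

Write $M_{a,z}(s,s')=\tau_a(s,s')\Omega_a(s',z)$. The upper bounds allow these data to depend on $t$. The lower bounds use stationary data.

Let $B$ be the simplex of beliefs. For a finite set $\Gamma\subset\mathbb R^S$, define

$$P(\Gamma)=\Big\{r_a+\sum_{z\in O}M_{a,z}\alpha^z:\ a\in A,\ \alpha^z\in\Gamma\Big\}.$$

The Bellman operator $BL$ maps the function $\max_{\alpha\in\Gamma}\alpha\cdot b$ to $\max_{\alpha\in P(\Gamma)}\alpha\cdot b$. The optimal value functions satisfy $V_T=0$ and $V_t=BL(V_{t+1})$ [Smallwood and Sondik, 1973].

**Definition 1.** *An $N$-solution is a sequence of nonempty sets $\tilde\Gamma_t\subseteq P(\tilde\Gamma_{t+1})$ with $\tilde\Gamma_T=\{0\}$ and $|\tilde\Gamma_t|\le N$. Put $\tilde V_t(b)=\max_{\alpha\in\tilde\Gamma_t}\alpha\cdot b$. The gap of the solution is $\max_{b\in B}(V_0(b)-\tilde V_0(b))$.*

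The lower bounds cover a larger class of policies.

**Definition 2.** *A controller of width $N$ has at most $N$ nodes at each time-step and a possibly random initial node. It draws its action from a distribution depending on its node. It draws its next node from a distribution depending on its node, its action and the new observation. Its loss at $b_0$ is $V_0(b_0)$ minus its expected total reward from $b_0$.*

Each vector of an $N$-solution specifies an action and one successor per observation. Starting from the best vector at $b_0$ gives a deterministic controller of width $N$ with value $\tilde V_0(b_0)$. A lower bound on the loss of controllers is therefore a lower bound on the gap of $N$-solutions.

For vectors, $|\cdot|$ is the Euclidean norm and $\circ$ is the coordinatewise product. The Euclidean unit ball of $\mathbb R^d$ is $\mathbb B$.

## 3 The greedy principle

Suppose $\tilde\Gamma_{t+1}$ has been built. Let $U_t=BL(\tilde V_{t+1})$, and let $\bar\alpha(b)$ maximize $\alpha\cdot b$ over $P(\tilde\Gamma_{t+1})$. The following standard estimate also underlies the analysis of Dujardin *et al.* [2015].

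**Lemma 1.** *The gap of an $N$-solution is at most $\sum_{t=0}^{T-1}\max_{b\in B}(U_t-\tilde V_t)(b)$.*

At each time-step, α-min starts from $\tilde\Gamma_t=\{\bar\alpha(b_1)\}$ for an arbitrary belief $b_1$. It then calls a routine FBB, based on mixed integer programming, with a per-step precision $\xi>0$. By Propositions 2 and 6 of Dujardin *et al.* [2015] and the stopping rule of FBB, the routine returns a belief $\hat b$ and a number $\hat g$ with

$$\max_{b\in B}(U_t-\tilde V_t)(b)\ \le\ \hat g\ \le\ (U_t-\tilde V_t)(\hat b)+\xi.\tag{1}$$

The vector $\bar\alpha(\hat b)$ is added, and the process repeats until $|\tilde\Gamma_t|=N$ or $\hat g\le\xi$. The reported gap is the sum over $t$ of the last values of $\hat g$. We run this loop at $t=T-1$ too, so that the budget holds at every step. The original algorithm keeps all undominated reward vectors there.

A packing argument limits how long the greedy choice can keep finding large gaps.

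**Lemma 2.** *Let $\Gamma\subset[0,J]^S$ be finite and $N\ge2$. Let $b_1,\dots,b_N$ be beliefs, and let $\alpha_i$ maximize $\alpha\cdot b_i$ over $\Gamma$. If $(\alpha_i-\alpha_j)\cdot b_i\ge g$ for all $j<i$, then $g\le67JN^{-2/d}$.*

**Proposition 3.** *For $N\ge2$, both the gap of α-min and the gap it reports are at most $67T^2N^{-2/d}+2T\xi$.*

The published complexity bound for FBB is exponential in the number of facets of a polyhedron of backed-up vectors. Algorithm 1 obtains the same rate without FBB.

**Algorithm 1** α-grid: compute an $N$-solution

1. If $N^{2/d}<75$, return the $1$-solution that repeats one fixed action.
2. Set $n=\lfloor N^{2/d}/3\rfloor$, $B'=\{b\in B: dn\,b\in\mathbb Z^S\}$ and $\tilde\Gamma_T=\{0\}$.
3. For $t=T-1,\dots,0$:
   - Compute $\bar\alpha(b)$ for all $b\in B'$, and initialize $\tilde\Gamma_t$ with one of these vectors.
   - Repeat $N-1$ times: choose $b\in B'$ maximizing $U_t-\tilde V_t$, and add $\bar\alpha(b)$ to $\tilde\Gamma_t$.
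4. Return the sets $\tilde\Gamma_t$.

**Proposition 4.** *For $N\ge1$, α-grid returns an $N$-solution with gap at most $75T^2N^{-2/d}$. It uses $O\big(T|A||O||S|(N|S|+N^3)\big)$ arithmetic operations.*

Several earlier results are close to these upper bounds. The standard guarantee for point-based value iteration is linear in the covering radius of the belief set [Pineau *et al.*, 2006], which has order $N^{-1/d}$ on the whole simplex. Dujardin *et al.* [2017] give further solvers for a fixed budget, including one with performance guarantees that complements an existing solver.

The exponent $2/d$ in polytope approximation is due to Dudley [1974] and Bronshtein and Ivanov [1975]. Naszódi *et al.* [2017] obtain it with a prefactor only exponential in the dimension. Greedy refinement is known to attain this exponent, by work of Rote [1992] in the plane and of Kamenev in general [Lotov *et al.*, 2004]. Lemma 2 adapts the classical device of packing points displaced along their normals. We claim no novelty for that device or for the exponent.

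For lower bounds, the same power law governs a single quantization of a channel output [Tal, 2015; Kartowsky and Tal, 2017]. Kutay *et al.* [2026] bound the loss of POMDP controllers using Fano's inequality. At each time, their bound treats the memory as an arbitrary bounded summary of the history, so it does not charge for updating that summary. The cost of updating does appear in the streaming coin problem [Braverman *et al.*, 2020; 2021], the closest precedent for Section 4, and in work on recursive prediction [Feng and Meng, 2026]. To our knowledge, these works do not give the joint dependence on horizon, accuracy and dimension proved below.

## 4 A tracking approach

When the hidden state is constant, each observation multiplies the vector of likelihood ratios by a random factor. We first study how well a bounded memory can follow such a product.

Call an axis-parallel box $Q\subset\mathbb R^d$ *admissible* if $\operatorname{vol}Q\ge8^{-d}$ and $Q\subseteq4\sqrt d\,\mathbb B$. Let $x$ be uniform on an admissible box. Let $z_1,\dots,z_k$ be uniform on $[-1,1]^d$, with all these variables independent. For $\sigma>0$, put

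$$X=x\circ(\mathbf 1+\sigma z_1)\circ\cdots\circ(\mathbf 1+\sigma z_k).$$

A *tracker of width $N$* has layers $0,\dots,k$, each with at most $N$ nodes. It draws its first node as a function of $x$. It draws its node in layer $j+1$ as a function of its node in layer $j$ and of $z_{j+1}$. From its last node it draws an output $a$ in the cube $\mathcal C=[1/4,2]^d$. Each draw may use fresh randomness, and all rules are measurable.

The analysis needs a geometric fact: a convex body that comes close to half of a box cannot have very small volume.

**Lemma 5.** *Let $Z\subset\mathbb R^d$ be an axis-parallel box centered at the origin, with all sides at least $h>0$. Let $r>0$, $\Lambda\ge1$, and let $K$ be a convex body containing $(r/\Lambda)\mathbb B$. Suppose at least half the volume of $Z$ lies in $K+r\mathbb B$. Then, for every integer $m\ge0$ with $m+1\ge28(dr/h)^{2/3}$,*

$$\operatorname{vol}K\ge(h/8)^d\Lambda^{-m}.$$

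To bound the width, we attach to each node a paraboloid describing its future error, and flatten it enough that it decreases in expectation along the tracker. If the total error is small, the lower envelope of these paraboloids barely changes across some three consecutive layers. Each node of the middle layer is then close to the envelope on a convex region. Lemma 5 and polarity show that every such region is small. On the other hand, half of $Q$ must be covered many times, because an accurate node needs many different successors. Comparing volumes gives the following bound.

**Proposition 6.** *Let $k\ge2$, $k\sigma^2\le1$ and $0<\Delta\le d\sigma^2$. Let the integer $m\ge0$ and the number $\Lambda$ satisfy*

$$m+1\ge520\,(d^2\Delta/\sigma^2)^{1/3},\qquad \Lambda\ge\max\{1,\ \sigma^{-2}\sqrt{\Delta/d}\}.$$

*If a tracker of width $N$ has $\mathbb E|a-X|^2\le k\Delta$, then*

$$N\ge(10^{-21}d/\Delta)^{d/2}\Lambda^{-m}.$$

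The use of flat paraboloids and their near-contact regions is inspired by the Alexandrov–Bakelman–Pucci method [Caffarelli and Cabré, 1995]. No result from that theory is needed.

## 5 Hard instances

Given $d$, $T\ge4$ and $0<\epsilon<T$, set

$$\delta=\epsilon/T,\qquad\sigma^2=\delta^{1/8}/T,\qquad q=\lceil\delta^{-1/2}\rceil.$$

The stationary POMDP $\mathcal H(d,T,\epsilon)$ is defined as follows.

- The state never changes. The initial belief is $b_0=(\frac12,\frac1{2d},\dots,\frac1{2d})$.
- The actions form the regular grid in $\mathcal C$ with $q+1$ values per coordinate, endpoints included.
- The rewards are $r_a(0)=\frac12-\frac{|a|^2}{8d}$ and $r_a(s)=\frac12+\frac{a(s)}4$ for $s\ge1$. They lie in $[0,1]$.
- Observations ignore the action and are independent given the state. First a strength $\omega$ is drawn: $\omega=1/2$ (*strong*) with probability $1/T$, and $\omega=\sigma$ (*weak*) otherwise. Then $z\in[-1,1]^d$ is drawn with density $2^{-d}$ in state $0$, and $2^{-d}(1+\omega z(s))$ in state $s\ge1$. The agent sees $\omega$ and which of $q^d$ equal subcubes contains $z$.

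A strong observation spreads the belief over a large region, and the weak ones force the controller to keep updating it. The sizes $|A|=(q+1)^d$ and $|O|=2q^d$ depend only on $d$ and the relative accuracy $\epsilon/T$.

**Proposition 7.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $d\ge1$, $T\ge4$, $0<\epsilon\le c_0T$ and $m=\lfloor d(\epsilon/T)^{1/4}\rfloor$. Every controller for $\mathcal H(d,T,\epsilon)$ with loss at most $\epsilon$ at $b_0$ has width at least $(c_0T^2/\epsilon)^{d/2}\,T^{-m/2}$.*

We can now state the main results, first for a prescribed gap and then for a prescribed budget. Let $N^*(d,T,\epsilon)$ be the least $N$ such that every POMDP of Section 2 with $d+1$ states and horizon $T$ has an $N$-solution with gap at most $\epsilon$. Put $\mu=\min\{d,\ln T\}$.

**Theorem 8.** *There is an absolute constant $c>0$ such that, for all $d\ge1$, $T\ge4$ and $0<\epsilon\le cT/\mu^4$,*

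$$\Big(\frac{cT^2}{\epsilon}\Big)^{d/2}\ \le\ N^*(d,T,\epsilon)\ \le\ \Big\lceil\Big(\frac{75T^2}{\epsilon}\Big)^{d/2}\Big\rceil.$$

*In the larger range $0<\epsilon\le cT$, the same inequalities hold with the left side multiplied by $T^{-m/2}$, where $m=\lfloor d(\epsilon/T)^{1/4}\rfloor$. Both lower bounds also hold for randomized controllers in a stationary POMDP with known initial belief.*

Since $T/(\ln T)^4\ge1/5$, the first range includes every $\epsilon\le c/5$, for all $d$ and all $T\ge4$. In that range, the worst-case memory requirement is $\frac d2\log_2(T^2/\epsilon)\pm O(d)$ bits.

Let $\mathcal G(d,T,N)$ be the supremum, over the same POMDPs, of the smallest gap of an $N$-solution.

**Theorem 9.** *For all $d\ge1$, $T\ge4$ and $N\ge1$,*

$$\frac c2\min\Big\{\frac T{\mu^4},\ T^2N^{-2/d}\Big\}\ \le\ \mathcal G(d,T,N)\ \le\ \min\{T,\ 75T^2N^{-2/d}\}.$$

*The upper bound is achieved by α-grid, and by α-min when $N\ge2$ and $\xi\le TN^{-2/d}$. Their worst-case gaps are therefore within a factor $O(\mu^4)$ of the best possible, and within an absolute constant factor when $N\ge(\mu^4T)^{d/2}$.*

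## 6 Discussion

Theorem 8 separates describing a value function from executing a policy graph. Greedy selection and Lemma 2 approximate $V_0$ within $\epsilon\le T$ using $\lceil(67T/\epsilon)^{d/2}\rceil$ vectors. For fixed $d$ and small $\epsilon/T$, requiring each vector to be a backup of the next layer costs a further factor of order $T^{d/2}$. This cost arises with a constant hidden state and uncontrolled observations. It does not apply to an agent that stores its exact belief and uses α-vectors only to choose actions.

The results are worst-case statements, so they do not make α-min near-optimal on each instance. The hard instances use more actions and observations as $d$ or $T/\epsilon$ grows. Their constants are very small and have not been optimized.

One regime remains open. When $\epsilon/T$ is fixed and both $d$ and $T$ grow, the bounds of Theorem 8 differ by the additional factor $T^{m/2}$. We do not know whether this factor can be removed.

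| Notation | Meaning |
|---|---|
| $d$ | Number of states minus one |
| $N$ | Number of α-vectors or nodes per time-step |
| $\tilde\Gamma_t,\ \tilde V_t$ | Retained vectors and their value function |
| $U_t$ | The backup $BL(\tilde V_{t+1})$ |
| $\mathcal C,\ \mathbb B$ | The cube $[1/4,2]^d$ and the Euclidean unit ball |
| $\mu$ | $\min\{d,\ln T\}$ |

Table 1: Main notation.

## References

[Braverman *et al.*, 2020] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

[Braverman *et al.*, 2021] M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. In *FOCS*, 2021.

[Bronshtein and Ivanov, 1975] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

[Caffarelli and Cabré, 1995] L. A. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.

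[Dudley, 1974] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[Dujardin *et al.*, 2015] Y. Dujardin, T. Dietterich, and I. Chadès. α-min: A compact approximate solver for finite-horizon POMDPs. In *IJCAI*, 2015.

[Dujardin *et al.*, 2017] Y. Dujardin, T. Dietterich, and I. Chadès. Three new algorithms to solve N-POMDPs. In *AAAI*, 2017.

[Feng and Meng, 2026] P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

[Kartowsky and Tal, 2017] A. Kartowsky and I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1703.04923, 2017.

[Kutay *et al.*, 2026] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

[Lotov *et al.*, 2004] A. V. Lotov, V. A. Bushenkov, and G. K. Kamenev. *Interactive Decision Maps*. Kluwer, 2004.

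[Naszódi *et al.*, 2017] M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. arXiv:1705.01867, 2017.

[Pineau *et al.*, 2006] J. Pineau, G. Gordon, and S. Thrun. Anytime point-based approximations for large POMDPs. *Journal of Artificial Intelligence Research*, 27, 2006.

[Rote, 1992] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

[Schneider, 2014] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[Smallwood and Sondik, 1973] R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21, 1973.

[Tal, 2015] I. Tal. On the construction of polar codes for channels with moderate input alphabet sizes. arXiv:1506.08370, 2015.

## Supplementary material: proofs

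Let $\kappa_i$ be the volume of the unit ball in $\mathbb R^i$, with $\kappa_0=1$. For $i\ge1$,

$$\kappa_i\le(2\pi e/i)^{i/2}\le(5/\sqrt i)^i\le5^i/\sqrt{i!}.$$

We use two classical results about convex bodies [Schneider, 2014].

- **Steiner's formula.** For $s\ge0$, $\operatorname{vol}(K+s\mathbb B)=\sum_{i=0}^d\binom diW_i(K)s^i$. Here $W_i(K)$ is the mixed volume of $d-i$ copies of $K$ and $i$ copies of $\mathbb B$. Mixed volumes are nonnegative, and are monotone and homogeneous in each argument.
- **The Blaschke–Santaló inequality.** Every convex body $G\subset\mathbb R^d$ has an interior point $y_0$ with $\operatorname{vol}G\cdot\operatorname{vol}\big((G-y_0)^\circ\big)\le\kappa_d^2$. Here $K^\circ=\{p:p\cdot y\le1\text{ for all }y\in K\}$.

### Proof of Lemma 1

We have $V_t-\tilde V_t=[BL(V_{t+1})-BL(\tilde V_{t+1})]+[U_t-\tilde V_t]$. The operator $BL$ is monotone and commutes with adding a constant. The first bracket is therefore at most $\max_b(V_{t+1}-\tilde V_{t+1})(b)$. Induct backward from $t=T$. ∎

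### Proof of Lemma 2

We may assume $g>0$. The hypothesis gives $g\le J$. For $j<i$, optimality of $\alpha_j$ at $b_j$ gives

$$(\alpha_i-\alpha_j)\cdot(b_i-b_j)\ge g.$$

Define $p_i,\beta_i\in\mathbb R^d$ by $p_i(s)=(\alpha_i(s)-\alpha_i(0))/J$ and $\beta_i(s)=d\,b_i(s)$ for $1\le s\le d$. The coordinates of $b_i-b_j$ sum to zero, so

$$|(p_i+\beta_i)-(p_j+\beta_j)|^2\ge4(p_i-p_j)\cdot(\beta_i-\beta_j)\ge4dg/J.$$

Thus the open cubes of half-side $\sqrt{g/J}$ centered at the points $p_i+\beta_i$ are disjoint. Since $\|p_i+\beta_i\|_1\le2d$ and $g\le J$, they lie in the $\ell_1$-ball of radius $3d$. That ball has volume $(6d)^d/d!\le(6e)^d$. Hence $N(2\sqrt{g/J})^d\le(6e)^d$, and $g\le9e^2JN^{-2/d}\le67JN^{-2/d}$. ∎

### Proof of Proposition 3

Fix $t$, and note that $P(\tilde\Gamma_{t+1})\subset[0,T]^S$. We claim that the last $\hat g$ is at most $67TN^{-2/d}+2\xi$. This is clear if it is at most $\xi$.

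Otherwise every call returned $\hat g>\xi$. By (1), each call added a new vector, so there were $N-1$ calls. Let $g$ be the maximum of $U_t-\tilde V_t$ just before the last call. Since $\tilde V_t$ only increases, (1) shows that every returned belief had gap at least $g-\xi$ when it was returned. Lemma 2 gives $g-\xi\le67TN^{-2/d}$. The last $\hat g$ is at most $g+\xi$, which proves the claim.

Summing over $t$ bounds the reported gap. By (1) and Lemma 1, the reported gap bounds the true one. ∎

### Proof of Proposition 4

Every solution has gap at most $T$, which settles the case $N^{2/d}<75$. Otherwise $n\ge25$, $n\ge N^{2/d}/4$, and

$$|B'|=\binom{dn+d}{d}\le(e(n+1))^d\le(3n)^d\le N^2.$$

The largest gap on $B'$ is nonincreasing during the greedy loop. By Lemma 2, it ends at most $67TN^{-2/d}$.

Given $b\in B$, round coordinates $1,\dots,d$ down to multiples of $1/(dn)$, and give the remaining mass to state $0$. This produces $b'\in B'$ with $\|b-b'\|_1\le2/n$. Then $|\alpha\cdot(b-b')|\le T/n$ for every $\alpha\in[0,T]^S$. The gaps at $b$ and $b'$ therefore differ by at most $2T/n\le8TN^{-2/d}$. Lemma 1 gives the stated bound.

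At each time-step, computing all vectors $M_{a,z}\alpha$ costs $O(N|A||O||S|^2)$. Each $\bar\alpha(b)$ then costs $O(N|A||O||S|)$, since the successor of each observation is chosen separately. The greedy loop costs $O(N^3|S|)$ if the values on $B'$ are stored and updated. ∎

### Proof of Lemma 5

Let $K'=K\cap(Z+r\mathbb B)$. It contains $(r/\Lambda)\mathbb B$. A point of $Z$ within distance $r$ of $K$ is also within distance $r$ of $K'$. Hence

$$\tfrac12\operatorname{vol}Z\le\operatorname{vol}(K'+r\mathbb B)=\sum_{i=0}^d\binom diW_i(K')r^i.\tag{2}$$

Since $r\mathbb B\subseteq\Lambda K'$, we have $W_i(K')r^i\le\Lambda^i\operatorname{vol}K'$. The terms with $i\le m$ thus sum to at most $2^d\Lambda^m\operatorname{vol}K$.

The terms with $i>m$ sum to at most

$$8^{-(m+1)}\operatorname{vol}(K'+8r\mathbb B)\le8^{-(m+1)}\operatorname{vol}(Z+9r\mathbb B).$$

If $Z$ has sides $h_1,\dots,h_d$, decomposing by nearest face gives

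$$\operatorname{vol}(Z+s\mathbb B)=\sum_{I\subseteq\{1,\dots,d\}}\kappa_{|I|}s^{|I|}\prod_{j\notin I}h_j.$$

Use $\binom di\le d^i/i!$, and $\sum_ix_i^{3/2}\le(\sum_ix_i)^{3/2}$ for $x_i\ge0$. We obtain

$$\frac{\operatorname{vol}(Z+9r\mathbb B)}{\operatorname{vol}Z}\le\sum_{i\ge0}\frac{(45dr/h)^i}{(i!)^{3/2}}\le\exp\Big(\tfrac32(45dr/h)^{2/3}\Big)\le2^{m+1}.$$

The last step uses $\frac32\cdot45^{2/3}<19<28\ln2$. The terms with $i>m$ therefore contribute at most $\frac14\operatorname{vol}Z$ to (2). It follows that

$$\operatorname{vol}K\ge\frac{h^d}{4\cdot2^d\Lambda^m}\ge(h/8)^d\Lambda^{-m}.\qquad∎$$

### Proof of Proposition 6

**Step 1: the future error of a node.** Put $\lambda_j=\mathbf 1+\sigma z_j$ and $\rho=1+\sigma^2/3$. Each coordinate of $\lambda_j$ is positive, with mean $1$ and second moment $\rho$. Also $\rho^k\le e^{1/3}<2$. Let $L_j=\lambda_{j+1}\circ\cdots\circ\lambda_k$, with $L_k=\mathbf 1$.

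For a node $v$ in layer $j$, write $\mathbb E_v$ for expectation when the tracker starts at $v$ with fresh signals. Define

$$u_v=\rho^{j-k}\,\mathbb E_v[a\circ L_j]\in[1/8,2]^d,\qquad e_v=\mathbb E_v|a-u_v\circ L_j|^2\ge0.$$

Expanding the square gives, for every $y\in\mathbb R^d$,

$$\mathbb E_v|a-y\circ L_j|^2=e_v+\rho^{k-j}|u_v-y|^2.\tag{3}$$

For $j<k$, let $z$ be the next signal, $\lambda=\mathbf 1+\sigma z$, and $v'$ the next node. Set

$$\zeta=u_{v'}-u_v\circ\lambda,\qquad\ell_v=\mathbb E_v|\zeta|^2.$$

Conditioning on $(z,v')$ and applying (3) at $v'$ gives

$$e_v=\mathbb E_ve_{v'}+\rho^{k-j-1}\ell_v\ge\mathbb E_ve_{v'}+\ell_v.\tag{4}$$

The same conditioning in the definition of $u_v$ gives $\mathbb E_v[\lambda\circ u_{v'}]=\rho u_v$. Hence $\mathbb E_v[\lambda\circ\zeta]=0$, and

$$|\mathbb E_v\zeta|=\sigma\,|\mathbb E_v[z\circ\zeta]|\le\sigma\sqrt{\ell_v}.$$

**Step 2: a decreasing potential.** For $y\in Q$ we have $|u_v-y|\le6\sqrt d$. Since $u_{v'}-u_v=\sigma u_v\circ z+\zeta$ and $\mathbb Ez=0$,

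$$\mathbb E_v|u_{v'}-y|^2-|u_v-y|^2\le12\sigma\sqrt{d\ell_v}+\tfrac83d\sigma^2+2\ell_v\le25d\sigma^2+4\ell_v.\tag{5}$$

Let $\eta=\Delta/(25d\sigma^2)\le1/25$. For $v$ in layer $j$, define

$$f_v(y)=e_v+\eta|u_v-y|^2+(k-j)\Delta,\qquad F_j(y)=\min_{v\text{ in layer }j}f_v(y).$$

By (4) and (5),

$$\mathbb E_vf_{v'}(y)+\ell_v/2\le f_v(y)\qquad(y\in Q).\tag{6}$$

In particular, $F_0\ge F_1\ge\dots\ge F_k\ge0$ on $Q$. Applying (3) at the first node, conditionally on that node and on $x$, gives

$$\mathbb EF_0(x)\le\mathbb E|a-X|^2+k\Delta\le2k\Delta.$$

The differences $F_0-F_2,\ F_2-F_4,\dots$ telescope, and there are $\lfloor k/2\rfloor\ge k/3$ of them. So some $j\le k-2$ satisfies $\mathbb E(F_j-F_{j+2})(x)\le6\Delta$. Fix this $j$. By Markov's inequality, the set

$$Y=\{y\in Q:F_j(y)-F_{j+2}(y)\le12\Delta\}$$

has volume at least $\frac12 8^{-d}$. For each node $w$ in layer $j+1$, let

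$$G_w=\{y\in Q:f_w(y)-F_{j+2}(y)\le48\Delta\}.$$

All the functions $f_v$ have the same quadratic part, so $G_w$ is a convex polytope, possibly empty.

**Step 3: the regions cover $Y$ many times.** Fix $y\in Y$, and let $v$ attain $F_j(y)$. By (6),

$$\mathbb E_v[f_{v'}(y)-F_{j+2}(y)]+\ell_v/2\le12\Delta.$$

The quantity in brackets is nonnegative, because $f_{v'}\ge F_{j+1}\ge F_{j+2}$ on $Q$. Thus $\ell_v\le24\Delta$. Two applications of Markov's inequality show that, with probability at least $1/2$, both $y\in G_{v'}$ and $|\zeta|\le10\sqrt\Delta$.

The point $u_v\circ\lambda$ is uniform on a box with all sides at least $\sigma/4$. At least half of this box is therefore covered by balls of radius $10\sqrt\Delta$ centered at the points $u_w$ with $y\in G_w$. The number of such nodes $w$ is at least

$$\frac{(\sigma/4)^d}{2\kappa_d(10\sqrt\Delta)^d}\ge\frac12\Big(\frac{\sigma\sqrt{d/\Delta}}{200}\Big)^d.$$

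Integrating over $Y$ gives

$$\sum_w\operatorname{vol}G_w\ge\Big(\frac{\sigma\sqrt{d/\Delta}}{6400}\Big)^d.\tag{7}$$

**Step 4: each region is small.** Suppose $G_w$ has positive volume, and take the point $y_0$ given by the Blaschke–Santaló inequality. Let $w'$ be the random successor of $w$, with $z$ and $\zeta$ now referring to this transition. The random affine function

$$\varphi(y)=48\Delta+f_{w'}(y)-f_w(y)$$

is nonnegative on $G_w$ and has gradient $-2\eta(u_{w'}-u_w)$. By (6), $\mathbb E_w\varphi(y_0)\le48\Delta-\ell_w/2$. Hence $\ell_w\le96\Delta$. By Markov's inequality, with probability at least $1/2$,

$$\varphi(y_0)\le192\Delta\qquad\text{and}\qquad|\zeta|\le r:=20\sqrt\Delta.$$

On this event, $2\eta(u_{w'}-u_w)\cdot(y-y_0)\le192\Delta$ for all $y\in G_w$. Equivalently,

$$u_{w'}-u_w\in K:=2400\,d\sigma^2\,(G_w-y_0)^\circ.$$

Now $u_{w'}-u_w-\zeta=\sigma u_w\circ z$ is uniform on a centered box $Z$ with all sides at least $h=\sigma/4$. So at least half of $Z$ lies in $K+r\mathbb B$.

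Since $G_w-y_0\subseteq8\sqrt d\,\mathbb B$, the body $K$ contains $300\sqrt d\,\sigma^2\mathbb B$. By the assumption on $\Lambda$, it therefore contains $(r/\Lambda)\mathbb B$. Finally,

$$28(dr/h)^{2/3}=28\cdot80^{2/3}(d^2\Delta/\sigma^2)^{1/3}\le m+1.$$

Lemma 5 gives $\operatorname{vol}K\ge(\sigma/32)^d\Lambda^{-m}$. By the choice of $y_0$,

$$\operatorname{vol}G_w\le\frac{\kappa_d^2\,(2400d\sigma^2)^d}{\operatorname{vol}K}\le(2\cdot10^6\sigma)^d\Lambda^m.\tag{8}$$

The sum in (7) has at most $N$ terms. Combining it with (8), and using $(6400\cdot2\cdot10^6)^2<10^{21}$, proves the proposition. ∎

### Proof of Proposition 7

Put $\theta=\delta^{1/8}=T\sigma^2$, $\Delta=4800d\delta/T$ and $\Lambda=\sqrt T$. Choose $c_0\le10^{-25}$ so small that every $\delta\in(0,c_0]$ satisfies

$$\theta\le\tfrac18,\qquad4800\delta^{3/4}\le1,\qquad520\,(4800\delta^{7/8})^{1/3}\le\delta^{1/4},\qquad6e^{-1/(256\theta)}\le\delta.\tag{9}$$

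This is possible because $7/24>1/4$ and $\delta=\theta^8$. We have

$$\Delta/(d\sigma^2)=4800\delta^{7/8},\qquad\sigma^{-2}\sqrt{\Delta/d}=(4800\delta^{3/4}T)^{1/2}.$$

So $\sigma,\Delta,m,\Lambda$ satisfy the hypotheses of Proposition 6 for every $2\le k\le T$.

Take a controller of width $N<(c_0T^2/\epsilon)^{d/2}T^{-m/2}$. Then

$$N<(10^{-21}d/\Delta)^{d/2}\Lambda^{-m}.\tag{10}$$

We show that its loss exceeds $\epsilon$.

**Step 1: reward as squared error.** All expectations below are taken in state $0$. Let $(\omega_i,z_i)$ be the variables generating the $i$-th observation, and put

$$X_t=(\mathbf 1+\omega_1z_1)\circ\cdots\circ(\mathbf 1+\omega_tz_t),\qquad X_0=\mathbf 1.$$

The coordinate $X_t(s)$ is the likelihood ratio of these variables between state $s$ and state $0$. For any policy, the expected reward at time $t$ from $b_0$ is therefore

$$\frac12+\frac{\mathbb E[2a_t\cdot X_t-|a_t|^2]}{16d}=\frac12+\frac{\mathbb E|X_t|^2-\mathbb E|a_t-X_t|^2}{16d}.\tag{11}$$

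**Step 2: a good unrestricted policy.** Define $\hat X_t$ by replacing each $z_i$ with the center of its subcube. Then $\hat X_t$ is the conditional expectation of $X_t$ given the first $t$ observations. Let $\nu=\mathbb E\omega_i^2$, so that $\nu\le\sigma^2+1/(4T)\le1/T$. A coordinate of a subcube center has second moment $(1-q^{-2})/3$. Hence

$$\mathbb E|X_t-\hat X_t|^2=d\Big[\Big(1+\frac\nu3\Big)^t-\Big(1+\frac{\nu(1-q^{-2})}3\Big)^t\Big]\le\frac d{q^2}.$$

Let $a_t^*$ be an action nearest to $\hat X_t$. The action grid has spacing $7/(4q)$, so

$$|a_t^*-\hat X_t|^2\le\operatorname{dist}(\hat X_t,\mathcal C)^2+d/q^2.$$

Orthogonality of conditional expectation and Jensen's inequality give

$$\mathbb E|a_t^*-X_t|^2\le\mathbb E\operatorname{dist}(X_t,\mathcal C)^2+2d\delta.$$

For the controller's actions $a_t$, put $D_t=|a_t-X_t|^2-\operatorname{dist}(X_t,\mathcal C)^2$. This is nonnegative because $a_t\in\mathcal C$. Comparing the two policies in (11) yields

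$$\text{loss}\ \ge\ \frac1{16d}\sum_{t=0}^{T-1}\mathbb ED_t-\frac\epsilon8.\tag{12}$$

**Step 3: leaving the cube costs little.** For $1\le i\le T-1$, let $E_i$ be the event that observation $i$ is the only strong one among observations $1,\dots,T-1$. These events are disjoint. Each has probability $T^{-1}(1-1/T)^{T-2}\ge1/(eT)$.

Condition on $E_i$, and let $t\ge i$. A coordinate of $X_t$ has the form $xL$, where $x\in[1/2,3/2]$ and $L$ is a product of at most $T$ independent weak factors. If $|\ln L|\le1/4$, then $xL\in[1/4,2]$.

For $|u|\le1$ we have $|\ln(1+\sigma u)-\sigma u|\le\sigma^2$. Since $T\sigma^2\le1/8$, Hoeffding's inequality gives

$$\Pr(|\ln L|>1/4)\le2e^{-1/(128\theta)}.$$

The distance from $xL$ to $[1/4,2]$ is at most $\frac32|L-1|$. Moreover,

$$\mathbb E(L-1)^4\le1+\mathbb EL^4\le1+(1+3\sigma^2)^T\le3.$$

Cauchy–Schwarz and (9) now give

$$\mathbb E[\operatorname{dist}(X_t,\mathcal C)^2\mid E_i]\le6d\,e^{-1/(256\theta)}\le d\delta.\tag{13}$$

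**Step 4: the controller is a tracker.** Given $E_i$ and $z_1,\dots,z_{i-1}$, the vector $X_i$ is uniform on the box $Q=X_{i-1}\circ[1/2,3/2]^d$. We claim that, given $E_i$, this box is admissible with probability at least $1/2$.

First, $\mathbb E[|X_{i-1}|^2\mid E_i]\le de^{\theta/3}\le5d/4$. With probability at least $3/4$, we thus have $|X_{i-1}|^2\le7d$, which implies $Q\subseteq4\sqrt d\,\mathbb B$.

Second, for $u$ uniform on $[-1,1]$, symmetry gives

$$\mathbb E(1+\sigma u)^{-1}=\mathbb E(1-\sigma^2u^2)^{-1}\le e^{2\sigma^2}.$$

Since $\operatorname{vol}Q=\prod_sX_{i-1}(s)$, independence gives $\mathbb E[1/\operatorname{vol}Q\mid E_i]\le e^{2\theta d}\le2^d$. So $\operatorname{vol}Q\ge8^{-d}$ with probability at least $3/4$. This proves the claim.

Fix $z_1,\dots,z_{i-1}$ giving an admissible box, and let $i+2\le t\le T-1$. Under this conditioning and $E_i$, the controller's node at time $i$ is a randomized function of $X_i$. The later signals are weak, uniform, and independent of $X_i$ and of that node. Actions do not affect the signals, so intermediate actions can be averaged into the node transitions.

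Layers $i,\dots,t$ of the controller therefore form a tracker of width $N$, with $k=t-i$, target $X_t$ and output $a_t$. By (10) and Proposition 6, its mean squared error exceeds $(t-i)\Delta$. Averaging over $z_1,\dots,z_{i-1}$ and using (13),

$$\mathbb E[D_t\mid E_i]\ge\tfrac12(t-i)\Delta-d\delta.\tag{14}$$

**Step 5: summation.** There are at most $T^2/2$ pairs $(i,t)$ with $i\ge1$ and $i+2\le t\le T-1$. For $T\ge4$, the sum of $t-i$ over these pairs is

$$\sum_{k=2}^{T-2}k(T-1-k)=\frac{(T-2)(T-3)(T+2)}6\ge\frac{T^3}{48}.$$

Since $D_t\ge0$ and the events $E_i$ are disjoint, (14) gives

$$\sum_t\mathbb ED_t\ge\frac1{eT}\Big(\frac{\Delta T^3}{96}-\frac{d\delta T^2}2\Big)=\frac{49.5\,d\epsilon}{e}.$$

By (12), the loss is at least $\big(\frac{49.5}{16e}-\frac18\big)\epsilon>\epsilon$. ∎

### Proof of Theorem 8

The upper bound follows from Proposition 4. Take $c=c_0/3$. Every $N$-solution gives a controller of width $N$, so Proposition 7 proves the lower bound with the factor $T^{-m/2}$.

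Now suppose $\epsilon\le cT/\mu^4$, so that $(\epsilon/T)^{1/4}<1/\mu$. If $\mu=d$, then $m=0$. If $\mu=\ln T$, then $m\ln T\le d$. In both cases $T^{-m/2}\ge e^{-d/2}$. Since $c_0/e\ge c$, Proposition 7 gives the lower bound $(cT^2/\epsilon)^{d/2}$. ∎

### Proof of Theorem 9

The upper bounds follow from Propositions 3 and 4, and from the fact that every gap is at most $T$.

For the lower bound, let $\epsilon=\frac c2\min\{T/\mu^4,\,T^2N^{-2/d}\}$. Then $\epsilon\le cT/\mu^4$ and $(cT^2/\epsilon)^{d/2}\ge2^{d/2}N>N$. By Theorem 8, some POMDP has no $N$-solution with gap at most $\epsilon$.

The ratio of the upper bound to the lower bound is at most $150\mu^4/c$. When $N\ge(\mu^4T)^{d/2}$, we have $T^2N^{-2/d}\le T/\mu^4$, and the ratio is at most $150/c$. ∎
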